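# Stable and spurious solutions of the local equilibrium equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey Propagation (SP) is belief propagation over the solutions of a local equilibrium condition. These solutions, now called covers, are meant to represent clusters of satisfying assignments. Braunstein and Zecchina observed on small random 3-SAT formulas that covers containing no satisfying assignment are unstable under SP, and asked for a probabilistic analysis. We give this analysis for random $K$-SAT with large $K$, and find that stability does not remove such covers. We compute the entropy of the stable covers at every clause density, up to an error that vanishes as $K$ grows. Nontrivial stable covers appear at density $(1.678\ldots+o_K(1))2^K/K$ and disappear at $2^K e^{(0.397\ldots+o_K(1))\sqrt K}$, far above the satisfiability threshold. At any density $r2^K$ there are $2^{N(1-o_K(1))}$ of them, and all but an exponentially small fraction contain no satisfying assignment. In particular, the true entropy of the local equilibrium problem is not the complexity.

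## I. Introduction

In the cavity picture, the solutions of a random $K$-SAT formula near the satisfiability threshold form exponentially many distant clusters. Survey Propagation was designed to compute statistics of these clusters, including their entropy, which is called the complexity [2,3]. Its best known prediction, the value of the threshold, is now a theorem. Ding, Sly and Sun proved it for large $K$ [10], and Achlioptas and Vorobyev for every $K\ge3$ [11].

What SP counts on a given formula is a separate question. Braunstein and Zecchina [1], and independently Maneva, Mossel and Wainwright [4], showed that SP is belief propagation for a second problem, whose variables take values in $\{-1,*,1\}$. Ref. [1] also identifies the complexity with a Bethe approximation to the entropy of this problem. Its solutions, the covers, were intended as a local description of clusters, following Parisi [5].

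A cover may however be *spurious*, meaning that it contains no satisfying assignment. On random 3-SAT formulas with up to 100 variables, Ref. [1] found that spurious covers were always unstable fixed points of SP. The authors noted that exceptions can be built on improbable formulas, and proposed a probabilistic analysis of the phenomenon as a step towards a rigorous theory of SP. Kroc, Sabharwal and Selman [6] later found few spurious covers at similar sizes, and suggested that this explains the success of SP.

We carry out the analysis for large $K$. For a random formula with $N$ variables and $\alpha N$ clauses, the following statements hold with high probability.

* **(I)** *The entropy of the stable covers is given, up to $o_K(1)$, by a one-dimensional variational formula. Nontrivial stable covers exist from $\alpha=(1.678\ldots+o_K(1))2^K/K$ to $\alpha=2^Ke^{(0.397\ldots+o_K(1))\sqrt K}$, and not outside this interval.*

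* **(II)** *For $\alpha=r2^K$ with any fixed $r>0$, there are $2^{N(1-o_K(1))}$ stable covers. At most a fraction $e^{-N(r-o_K(1))}$ of them contain a satisfying assignment.*

* **(III)** *At these densities, $2^{N(1-o_K(1))}$ spurious covers remain even if SP is required to converge to them with any prescribed finite order.*

The formula is satisfiable when $r<\ln2$ and $K$ is large [16]. So (II) includes the satisfiable phase.

Earlier rigorous constructions produce covers that come from solutions or are built to extend to them. Achlioptas and Ricci-Tersenghi [7] obtained nontrivial covers for $K\ge9$. Wang, Yin, Yu and Zhang [12] located the density at which typical solutions give rise to them. The threshold proofs [9,10,11] count only covers with prescribed local statistics modelled on SP. In [11], a stability property of those particular statistics is used to satisfy almost all the remaining clauses. Maneva and Sinclair [8] gave first-moment bounds for covers in 3-SAT, and atypically frozen solutions were studied by the cavity method in [15]. We know of no earlier count of the stable covers, and no earlier proof that typical satisfiable formulas have stable spurious ones.

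We first show that stability means the absence of cycles in two directed graphs. A first moment then gives the upper bounds. For the lower bounds we fix a set of starred variables and apply a weighted second moment, in the spirit of Achlioptas and Peres [16], to the others. The pruning of atypical variables and the colouring of occurrences follow [9,10]. Clause weights with vanishing low-order correlations are familiar from planted models [17]. We impose pairwise independence at the variables as well, at negligible cost in entropy. The second moment ratio then tends to one. This matters because the existence of a stable cover is not a monotone property, so the usual sharp-threshold argument is not available.

## II. Survey Propagation, covers and K-SAT

The random formula $\mathcal F$ has $M=\lfloor\alpha N\rfloor$ independent clauses. Each has $K$ distinct uniformly chosen variables with independent fair signs. "With high probability" (w.h.p.) refers to $N\to\infty$ with $K$ and $\alpha$ fixed. The symbol $o_K(1)$ denotes a quantity that tends to zero as $K\to\infty$. We put

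$$\gamma=\alpha K2^{-K},\qquad P_p(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge p),$$

and write $\mathrm h$ for the binary entropy. Logarithms are natural.

A configuration $s\in\{-1,*,1\}^N$ makes each literal true, false or starred. A variable with $s_i\ne*$ is *frozen*. A clause *supports* $i$ if its literal of $i$ is true and its other $K-1$ literals are false. The local equilibrium condition $\mathcal G(s)=1$ of Ref. [1] says that

* **(C1)** every clause has a true literal or at least two starred literals;
* **(C2)** every frozen variable has a supporting clause.

Such an $s$ is a *cover*. The all-$*$ cover is *trivial*. The *residual formula* of $s$ is obtained by deleting the clauses that have a true literal, and then deleting all false literals. The cover is *real* if its residual formula is satisfiable, and *spurious* otherwise.

SP is the map $T$ acting on surveys $\eta_{a\to i}\in[0,1]$ by [3]

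$$T(\eta)_{a\to i}=\prod_{j\in a\setminus i}q_{j\to a},\qquad q_{j\to a}=\frac{(1-\pi^-)\,\pi^+}{\pi^-+\pi^+-\pi^-\pi^+}.\tag{1}$$

Here $\pi^-$ is the product of $1-\eta_{b\to j}$ over the clauses $b$ in which $j$ has the sign opposite to its sign in $a$. The product $\pi^+$ runs over the clauses $b\ne a$ in which $j$ has the same sign.

For a cover $s$, set $\eta(s)_{a\to i}=1$ if $a$ supports $i$, and $0$ otherwise. At this point $(\pi^-,\pi^+)$ is always $(1,1)$, $(0,1)$ or $(1,0)$. Every denominator in (1) is therefore one, and $q_{j\to a}$ is the indicator that the literal of $j$ in $a$ is false. By (C1), $\eta(s)$ is a fixed point. We call $s$ *stable* if the Jacobian of $T$ at $\eta(s)$ has spectral radius less than one. SP then converges to $\eta(s)$ from every nearby initial condition.

We use two auxiliary ensembles, in which the combinatorial definitions are read position by position. In the *independent ensemble* the $KM$ literals are independent and uniform. In the *Poisson ensemble* the number of clauses is also random, with law $\mathrm{Poisson}(\alpha N)$. One recovers $\mathcal F$ by conditioning on an event of probability $\Omega(1)$ in the first, and $\Omega(N^{-1/2})$ in the second.

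## III. Stability as the absence of cycles

We attach two directed graphs to a cover.

* The *implication graph* has the starred literals as vertices. Each residual clause $\ell\vee\ell'$ of length two gives the arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$.
* The *support graph* has as vertices the variables with exactly one supporting clause. There is an arc $i\to j$ if $j\ne i$ occurs in the supporting clause of $i$.

Singly supported variables play a similar role in the study of freezing [14]. The next lemma is a single-instance counterpart of the propagation of changes in warnings studied in [13].

**Lemma 1.** *A cover is stable if and only if both graphs are acyclic. The Jacobian is then nilpotent.*

*Proof.* At each of the three possible values of $(\pi^-,\pi^+)$, differentiation gives $dq=-\pi^+d\pi^-$. Hence $\partial T_{a\to i}/\partial\eta_{b\to j}$ is $0$ or $1$. It is $1$ exactly when three conditions hold: $j\in a\setminus i$ has opposite signs in $a$ and $b$; the literals of $a$ other than those of $i$ and $j$ are false; and no clause other than $a$ and $b$ supports $j$.

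A $0/1$ matrix is nilpotent if its directed graph is acyclic, and has spectral radius at least one otherwise. A cycle of the Jacobian is a cyclic sequence of clauses

$$a_t=\ell_t\vee\neg\ell_{t+1}\vee(\text{false literals}),$$

such that only $a_t$ and $a_{t+1}$ can support the variable of $\ell_{t+1}$. By (C1), if $\ell_{t+1}$ is true then so is $\ell_t$, and if $\ell_t$ is false then so is $\ell_{t+1}$. So the $\ell_t$ are all starred, all true or all false. The first case is a cycle of the implication graph. The other two are a cycle of the support graph, traversed in one direction or the other. Conversely, a cycle in either graph gives such a sequence. ∎

### A. Stability of higher order

For $p\ge2$, call a cover *$p$-robust* if every frozen variable has at least $p$ supporting clauses and every residual clause has length at least $p+1$. Both graphs then have no arcs, so the cover is stable.

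**Lemma 2.** *If $s$ is $p$-robust, then $\|T^2(\eta)-\eta(s)\|=O(\|\eta-\eta(s)\|^p)$ as $\eta\to\eta(s)$.*

*Proof.* Let $\theta=\|\eta-\eta(s)\|$. By (1), $q_{j\to a}$ is $1-O(\theta^p)$ for a false literal, $O(\theta^p)$ for a true one, and $O(\theta)$ for a starred one. After one step the error on $a\to i$ is therefore $O(\theta^p)$, unless $i$ carries the only true literal of $a$ and $a$ contains a star. In that case it is $O(\theta)$. In particular all surveys entering starred variables are now $O(\theta^p)$. In the second step starred literals also have $q=O(\theta^p)$, which removes the exception. ∎

## IV. Entropy and complexity

For $u\ge0$ put $\lambda=\gamma e^{-u}$, and define

$$S(u)=\ln\big(2P_2(\lambda)\big)-\frac{\lambda}{K}(1+u)^2,\qquad S_*=\max_{u\ge0}S(u).\tag{2}$$

The parameter $u$ corresponds to about $uN/K$ stars, and $\lambda$ is then the mean number of supporting clauses of a variable. The first term counts assignments in which all variables are supported twice. The summands of $1+2u+u^2$ are the costs of excluding the empty residual clauses, the unit ones, and half of those of length two.

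Let $Z$ be the number of nontrivial stable covers of $\mathcal F$, and $Z_{\rm real}$ the number of real ones among them.

**Theorem 1.** *For every $\delta\in(0,1/2)$ there are $K_0$ and $\gamma_0$ such that, for all $K\ge K_0$ and all $\alpha>0$, the following hold w.h.p.*

*(a) $Z\le e^{N(S_*+\delta)}$ and $Z_{\rm real}\le e^{N(\ln2-\alpha2^{-K}+\delta)}$. In particular $Z=0$ if $S_*<-\delta$.*

*(b) If $S_*\ge\delta$, then $Z\ge e^{N(S_*-\delta)}$.*

*(c) If $S_*\ge\delta$ and $\gamma\ge\gamma_0$, there are at least $e^{N(S_*-\delta)}$ stable covers all of whose extensions to $\{-1,1\}^N$ violate at least $N/K$ clauses.*

**Theorem 2.** *Fix $p\ge2$, $r>0$ and $\delta>0$, and let $\alpha=r2^K$ with $K$ large. Then w.h.p. there are at least $e^{N(\ln2-\delta)}$ covers that are $p$-robust and all of whose extensions violate at least $N/K$ clauses.*

Theorem 2 and Lemma 2 give statement (III). To obtain (I), let $\lambda_0=1.678\ldots$ be the solution of $P_2(\lambda_0)=1/2$, and let

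$$c_*=\Big(\max_{\lambda>0}\frac{\ln(2P_2(\lambda))}{\lambda}\Big)^{1/2}=0.397\ldots$$

The maximum is attained at $\lambda_*\approx3.2$.

**Corollary 1.** *Fix a small $\delta>0$ and let $K$ be large. W.h.p. there are exponentially many stable covers if $\lambda_0+\delta\le\gamma\le e^{(c_*-\delta)\sqrt K}$. W.h.p. there is no nontrivial stable cover if $\gamma\le\lambda_0-\delta$ or $\gamma\ge e^{(c_*+\delta)\sqrt K}$.*

*Proof.* In the first range, the choice $\lambda=\min(\gamma,\lambda_*)$ bounds $S_*$ below by a positive constant. If $\gamma\le\lambda_0-\delta$, then $S_*\le\ln(2P_2(\lambda_0-\delta))<0$.

Suppose $\gamma\ge e^{(c_*+\delta)\sqrt K}$. For $\lambda\le1$ we have $S\le\ln(2P_2(1))<0$. For $\lambda\ge K$ we have $S\le\ln2-1$. In between, $u\ge(c_*+\delta/2)\sqrt K$, so $S\le\lambda(c_*^2-u^2/K)\le-c_*\delta$. Apply Theorem 1. ∎

The next corollary contains (II). It holds uniformly for $r$ in compact subsets of $(0,\infty)$.

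**Corollary 2.** *Let $\alpha=r2^K$. W.h.p. $Z=2^{N(1-o_K(1))}$, and both $Z_{\rm real}$ and the number of satisfying assignments are at most $e^{-N(r-o_K(1))}Z$. For any fixed $A$ and large $K$, w.h.p. all but an exponentially small fraction of all covers have more than $AN/K$ stars.*

*Proof.* Taking $\lambda=\ln K$ gives $S_*=\ln2-o_K(1)$. The expected number of satisfying assignments is $O(e^{N(\ln2-r)})$. This and Theorem 1 give the first sentence. A cover makes no clause entirely false. So the expected number of covers with at most $AN/K$ stars is at most $\exp N(\ln2-re^{-A}+o_K(1))$, which is exponentially smaller than $Z$. ∎

At the satisfiability threshold, where $r\to\ln2$, the complexity is zero [10,11]. Corollary 2 shows that the entropy per variable of the covers there is at least $\ln2-o_K(1)$. The marginals disagree too, since SP predicts a fraction of stars of order $2^{-K}$ [9,10].

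### A. The upper bounds

The following estimate is proved in Appendix A.

**Proposition 1.** *Let $Z(\epsilon)$ be the number of nontrivial stable covers with $\epsilon N$ stars, and let $K$ be large. Then $\sum_{\epsilon\ge K^{-1/3}}\mathbb EZ(\epsilon)\to0$. For $N$ large and every $\epsilon<K^{-1/3}$,*

$$\mathbb EZ(\epsilon)\le\exp N\big(\max\{S(u),-1\}+o_K(1)\big),\qquad u=-(K-1)\ln(1-\epsilon).$$

*The error term and the lower bound on $K$ are uniform in $\alpha$ and $\epsilon$.*

Markov's inequality gives the first bound in Theorem 1(a). It also shows that w.h.p. every nontrivial stable cover has fewer than $K^{-1/3}N$ stars. A real one is specified by a satisfying assignment and a set of stars. So $Z_{\rm real}$ is at most $e^{N\mathrm h(K^{-1/3})}$ times the number of satisfying assignments, which gives the second bound.

### B. Construction of stable covers

The main ingredient is the following result, proved in Appendix B.

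**Proposition 2.** *Fix $\lambda>0$, $p\ge2$ and $\delta>0$, and let $K\ge K_0(\lambda,p,\delta)$. Put $D=\lambda2^{K-1}$ and $d=\lfloor(1-1/K)D\rfloor$. Prescribe degrees for the literals of $n$ variables, each at least $d$, with sum $L=Km$. Let $d_i$ be the total degree of variable $i$, and assume*

$$L\le2Dn(1+1/K),\qquad\sum_id_i^2\le2L^2/n.\tag{3}$$

*Form $\mathcal H$ by placing the $L$ occurrences uniformly at random in the positions of $m$ clauses of length $K$. Independently, let $\mathcal H'$ consist of at most $\kappa2^{K-p}n$ clauses of length $K-p$ with independent uniform literals. Assume that $0\le\kappa\le1$ and*

$$v:=\ln(2P_p(\lambda))-\kappa\ge\delta .$$

*Then, with probability tending to one as $n\to\infty$, at least $e^{n(v-\delta)}$ assignments satisfy $\mathcal H$ and $\mathcal H'$ and give every variable at least $p$ supporting clauses in $\mathcal H$.*

We now prove Theorem 1(b), working in the independent ensemble.

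*Choice of $\lambda$.* We claim that $\lambda$ can be chosen from a finite subset of an interval $[1,\Lambda]$, both depending only on $\delta$, so that $S(u)\ge S_*-\delta/4$.

A maximizer has $\lambda>\lambda_0$. Choose $\Lambda$ with $\ln P_2(\Lambda)\ge-\delta/16$. If the maximizer exceeds $\Lambda$, replace it by $\Lambda$. The penalty $\lambda(1+u)^2/K$ is increasing in $\lambda$ while $u\ge1$, so it does not grow if the maximizer had $u\ge1$. If the maximizer had $u<1$, its penalty was at least $\gamma/K$. Then $\gamma\le K$, and the new penalty is at most $\Lambda(1+\ln K)^2/K=o_K(1)$. Finally, round $\lambda$ down to a fine grid. This changes the first term of (2) slightly and multiplies the bounded penalty by a factor close to one. The claim follows.

Since $S(u)>0$, we have $u\le\sqrt K$. Define $\epsilon$ by $(1-\epsilon)^{K-1}=e^{-u}$, so that $K\epsilon=(1+o_K(1))u$.

*Choice of the stars.* Let $J_0$ be the first $\lfloor\epsilon N\rfloor$ variables and $U_0$ the others. Say that a clause *lies in* a set if all its variables do. The number of occurrences of a literal of $U_0$ in clauses lying in $U_0$ is asymptotically Poisson with mean $D$.

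Let $U$ be the largest subset of $U_0$ each of whose literals occurs at least $d$ times in clauses lying in $U$. It is obtained by repeatedly deleting variables that violate this requirement. Put $n=|U|$. All variables outside $U$ will be stars.

**Lemma 3.** *W.h.p. $|U_0\setminus U|\le8^{-K}N$, and at most $N$ clauses meet $U_0\setminus U$.*

*Proof.* Put $b=\lceil8^{-K}N\rceil$. By the Poisson tail bound and the bounded differences inequality, w.h.p. fewer than $b/2$ variables start with a literal of degree below $(1-\frac1{2K})D$.

Suppose that $b$ variables are deleted, and let $R$ be the first $b$ of them. At least half of them lost $D/(2K)$ or more occurrences through earlier deletions. Hence at least $t=bD/(4K^2)$ clauses lying in $U_0$ have two positions in $R$. For fixed $R$ this number is binomial with mean at most $2KD8^{-K}b$. The probability that such an $R$ exists is at most

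$$(e8^K)^b\,(8eK^38^{-K})^{t}\to0 .$$

A fixed set of at most $8^{-K}N$ variables meets on average at most $\gamma4^{-K}N\le3^{-K}N$ clauses. It meets $N$ or more with probability at most $(e3^{-K})^N$. A union bound over $2^N$ sets completes the proof. ∎

Call a clause a *core clause* if it lies in $U$. Call it a *guard* if it has one or two positions outside $U$, with one exception. A clause is not a guard if its two outside positions hold distinct variables of $J_0$, and the variable with the larger index appears unnegated.

Let $\Omega$ be the set of assignments of $U$ that satisfy all core clauses and guards, and give every variable at least two supporting core clauses. Each $\sigma\in\Omega$, completed by stars, is a cover with empty support graph.

Its implication graph is acyclic. To see this, give the positive literal of variable $i$ the height $i$, and the negative literal the height $-i$. A residual clause of length two comes from the exception above, so its two heights have positive sum. Every arc therefore increases the height. By Lemma 1 the cover is stable.

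*Counting.* Condition on $U$, on the positions and values of all literals outside $U$, and on the literal degrees in the core clauses. This information is unchanged if we permute the literals among the core positions. It is also unchanged if we replace a literal of $U$ in a non-core clause by any other literal of $U$. Indeed, $U$ still meets the degree requirement. For any $U'\supset U$, these operations change neither the set of clauses lying in $U'$ nor the occurrences of $U'\setminus U$, so $U$ remains the largest such set.

Hence the core clauses have the law of $\mathcal H$. The first $K-2$ literals from $U$ in each guard form an independent formula $\mathcal H'$.

By Chebyshev's inequality, the clauses lying in $U_0$ w.h.p. have total length $(2D+o(1))|U_0|$ and sum of squared variable degrees $(4D^2+2D+o(1))|U_0|$. With Lemma 3 and $L\ge2dn$, this gives (3). The number of guards is w.h.p. at most

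$$N+2^{K-2}N\Big(4\lambda\epsilon+\frac{(K-1)\lambda\epsilon^2}{1-\epsilon}+o(1)\Big)=2^{K-2}n\Big(\frac{\lambda u^2}{K}+o_K(1)\Big).$$

Apply Proposition 2 with $p=2$, with $\kappa=\lambda(1+u)^2/K+\delta/8$, and with $\delta/4$ in place of $\delta$. As $n=(1-o_K(1))N$, w.h.p.

$$|\Omega|\ge e^{N(S_*-3\delta/4)}.$$

This proves Theorem 1(b).

### C. The constructed covers are spurious

Take $\gamma_0=\Lambda e^{10}$, so that $u\ge10$. Reveal which positions hold variables of $J_0$, and reveal all clauses with at most two such positions. This determines $U$ and $\Omega$.

The literals of the clauses with exactly three positions in $J_0$ are still independent. W.h.p. there are $(1+o(1))M\binom K3\epsilon^3(1-\epsilon)^{K-3}$ such clauses. Fix $\sigma\in\Omega$ and an assignment of $J_0$. Together they make each such clause entirely false with probability $2^{-K}(n/|U_0|)^{K-3}$. The number of clauses violated in this way is binomial, with mean

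$$(1+o_K(1))\frac{\lambda u^2}{6}\,\epsilon N\ge16\epsilon N .$$

It is below $8\epsilon N$ with probability at most $e^{-2\epsilon N}$. There are at most $2^{\epsilon N}$ assignments of $J_0$. So, with probability at least $1-e^{-\epsilon N}$, every extension of $\sigma$ violates at least $8\epsilon N\ge N/K$ clauses. By Markov's inequality, w.h.p. this holds for at least half of $\Omega$. Theorem 1(c) follows.

For Theorem 2, we may take $\delta$ small. Fix $\lambda$ with $\ln P_p(\lambda)\ge-\delta/4$, so that $u=\ln(rK/\lambda)$. Define $J_0$ and $U$ as before. Now let the guards be all clauses with between $1$ and $p$ positions outside $U$. Their number is $O(2^KNu^p/K)$, so Proposition 2 applies with $\kappa=o_K(1)$. It produces $e^{N(\ln2-3\delta/4)}$ covers, all $p$-robust. Apply the preceding argument to the clauses with $p+1$ positions in $J_0$. The mean number of violations is $(1+o_K(1))\lambda u^p\epsilon N/(p+1)!$, which exceeds $16\epsilon N$ for large $K$. This proves Theorem 2.

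## V. Discussion and Conclusions

For large $K$, stability under SP does not certify that a cover represents a cluster. The identities of Ref. [1] remain valid. What fails is their reading as the entropy and marginals of the uniform measure on covers, or on stable covers.

Formula (2) shows how this is consistent with the correctness of the SP threshold. For $\alpha2^{-K}\to\ln2$ and fixed $u$, the function $S(u)$ tends to $(1-e^{-u}(1+u)^2)\ln2$. This limit is negative for $0<u<2.5$. By Proposition 1, w.h.p. no stable cover has between $0.1N/K$ and $2.4N/K$ stars. The covers described by SP have a fraction of order $2^{-K}$ of stars and lie below this gap. Almost all stable covers lie above it. So the restriction on the statistics of covers in [9,10] cannot be dropped, nor replaced by stability.

Our results have three limitations. They need $K$ large, and do not decide whether the observation of Ref. [1] persists for $K=3$ as $N\to\infty$. The upper bounds do not count marginal covers, whose Jacobian has spectral radius exactly one. Finally, we prove that the spurious fixed points are attracting, but not that SP reaches them from a random initial condition.

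## Appendix A: Computation of the first moment

We prove Proposition 1. We bound the probability of conditions that every stable cover satisfies, working in the Poisson ensemble. Returning to $\mathcal F$ costs a factor $O(\sqrt N)$.

Fix a configuration with $f=xN\ge1$ frozen variables and $\epsilon N$ stars, and put $\lambda=\gamma x^{K-1}$. The following counts are independent Poisson variables.

| Clauses | Mean |
|---|---|
| all literals false | $N\lambda x/K$ |
| one literal starred, the others false | $2N\lambda\epsilon$ |
| two literals starred, the others false | $2N(K-1)\lambda\epsilon^2/x$ |
| supporting a given frozen variable | $\lambda$ |

**The implication graph.** Suppose it is acyclic. Number its vertices in a topological order, and let $z(\ell)$ be the number of $\ell$ minus the number of $\neg\ell$. Every residual clause $\ell\vee\ell'$ has $z(\ell)+z(\ell')>0$.

Sort the starred variables by $|z|$, and cut them into $K$ consecutive groups of size at most $\epsilon N/K+1$. Define the *level* of a literal as its group number times the sign of $z(\ell)$. Then no residual clause of length two has a negative sum of levels.

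There are at most $(2K)^{\epsilon N}$ level functions. For each of them, two independent uniform starred literals have level sum zero with probability at most $\frac1{2K}+\frac1{2\epsilon N}$. Positive and negative sums are equally likely. Using the third line of the table, we get

$$\Pr(\text{implication graph acyclic})\le e^{K\gamma}\exp\Big(\epsilon N\Big[\ln(2K)-\frac{(K-2)\lambda\epsilon}{x}\Big]\Big).\tag{A1}$$

**Many stars: $\epsilon\ge K^{-1/3}$.** If $\lambda>x/20$, the right side of (A1) is at most $e^{K\gamma}e^{-NK^{1/3}/30}$. This remains exponentially small after summing over all $3^N$ configurations.

If $\lambda\le x/20$, we use only (C2). The expected number of covers with $f$ frozen variables is at most

$$\binom Nf2^f\lambda^f\le\Big(\frac{2e\lambda}{x}\Big)^f .$$

The base is at most $e/10$, and it equals $2e\gamma(f/N)^{K-2}$. Use the second expression for $f\le N^{1/4}$ and the first for larger $f$. The sum over $f\ge1$ is $O(1/N)$, which proves the first assertion.

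**Few stars: $\epsilon<K^{-1/3}$.** Put $g=\lceil K^{-1/3}N\rceil$. Suppose the support graph is acyclic and has at least $2g$ vertices. The two ends of a topological order give disjoint sets $V_1,V_2$ of size $g$ such that each variable of $V_1$ has exactly one supporting clause, and that clause avoids $V_2$. For given sets, the probability of this is at most

$$(1-g/f)^{(K-1)g}\le e^{-(K-1)K^{-2/3}N}.$$

There are at most $9^N$ choices of the configuration and the two sets. So this case contributes at most $e^{-2N}$.

Otherwise all but at most $2g$ frozen variables are supported twice or more. This has probability at most $\binom f{2g}P_2(\lambda)^{f-2g}$. Multiply by the number of configurations, by the probability that the first two counts in the table vanish, and by (A1). The exponent per variable is at most

$$\ln2+o_K(1)+(1-o_K(1))\ln P_2(\lambda)-\lambda\Big(\frac xK+2\epsilon+\frac{(K-2)\epsilon^2}{x}\Big).$$

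Since $u=(1+o_K(1))K\epsilon$, the last bracket is $(1+o_K(1))(1+u)^2/K$. The exponent is therefore at most $(1-o_K(1))S(u)+o_K(1)$, and the second assertion follows. ∎

## Appendix B: Computation of the second moment

We prove Proposition 2. By adding clauses, we may assume that $\mathcal H'$ has $m'=\lfloor\kappa2^kn\rfloor$ clauses, where $k=K-p$.

Constants in $O(\cdot)$ depend only on $\lambda,p,\delta$. The letter $C$ denotes constants that may also depend on $K$ and on a parameter $B$ introduced below, but never on $n$. It suffices to prove the proposition along a subsequence of any given subsequence, so we pass to subsequences freely.

### 1. The weights

An assignment colours each occurrence in $\mathcal H$. The colour is $\mathsf f$ if the literal is false, $\mathsf r$ if it is the only true literal of its clause, and $\mathsf t$ otherwise. Let $y=-1$ on $\mathsf f$, and $y=1$ on the other two colours. We construct one law of colours at the variables and another at the clauses.

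**The number of supports.** There are a constant $c_{\max}=O(1)$ and a law $\mu$ on $\{p,\dots,c_{\max}\}$, with mean $\bar c$, such that

$$\mathbb E_\mu c(c-1)=(1-1/d)\,\bar c^{\,2},\qquad \mathrm{KL}(\mu\|\mathrm{Poisson}(\lambda))\le-\ln P_p(\lambda)+\delta/8.\tag{B1}$$

To construct it, start from the Poisson law conditioned on $c\ge p$, and call it $\mu_0$. Its divergence is $-\ln P_p(\lambda)$. The relation $(c+1)\mu_0(c+1)=\lambda\mu_0(c)$ for $c\ge p$ gives

$$(\mathbb Ec)^2-\mathbb Ec(c-1)=p\,\mu_0(p)\,(\mathbb Ec-p+1)>0 .$$

Truncate $\mu_0$ at a large value, keeping this inequality and almost the same divergence. Then mix in an atom of mass $z/c_{\max}^2$ at $c_{\max}$, where $0\le z\le2(\mathbb Ec)^2$.

As $c_{\max}\to\infty$, the mean changes by $o(1)$ and the second factorial moment increases by $z+o(1)$. By convexity, the divergence increases by at most $O(\ln c_{\max}/c_{\max})$. Fix $c_{\max}$ large. For large $K$, the ratio $\mathbb Ec(c-1)/(\mathbb Ec)^2$ is below $1-1/d$ at $z=0$ and above $1$ at the largest $z$. An intermediate value gives (B1).

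**The variable law.** Put $\beta=\bar c/d$, which is of order $2^{-K}$. Define a random colouring $\xi$ of the $L$ occurrences as follows. Choose a uniform assignment $\sigma$, and colour the occurrences of false literals $\mathsf f$. For each true literal, call its first $d$ occurrences its *block*. Draw $c\sim\mu$ and colour a uniform $c$-subset of the block $\mathsf r$. Colour each further occurrence of that literal $\mathsf r$ independently with probability $\beta$. All remaining occurrences get $\mathsf t$.

Call this law $P_V$. Each occurrence has the marginal

$$\pi(\mathsf r)=\beta/2,\qquad\pi(\mathsf t)=(1-\beta)/2,\qquad\pi(\mathsf f)=1/2 .$$

Let $g=1_{\mathsf r}-\beta1_{y=1}$. The functions $1,y,g$ are orthogonal under $\pi$. By (B1),

$$\text{given }\sigma,\text{ the values of }g\text{ at distinct occurrences are centred and uncorrelated.}\tag{B2}$$

**The clause law.** On $\{-1,1\}^K$, let $I_0$ and $I_1$ be the indicators of having no true literal and exactly one true literal. Let $\tilde I_j$ be $I_j$ with its Fourier terms of degree at most two removed. Each removed coefficient is at most $K2^{-K}$ in absolute value, so $|I_j-\tilde I_j|\le K^32^{-K}$.

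Put $b=\beta2^{K-1}=(1+o_K(1))\bar c/\lambda$. Choose $a_0,a_1$ so that

$$w=1+a_0\tilde I_0+a_1\tilde I_1$$

equals $0$ where $I_0=1$, and equals $b$ where $I_1=1$. This is a $2\times2$ linear system close to the identity, so $a_0,a_1=O(1)$. On all other patterns $w=1+O(K^32^{-K})$. Thus $2^{-K}w$ is a probability law with uniform, pairwise independent coordinates.

Draw a pattern from this law and colour it by the rule above. Call the resulting law $\nu$. Each position has marginal $\pi$. Set $\psi=\nu/\pi^{\otimes K}$.

For $\mathcal H'$, take $w'=1+a'\tilde I_0$ on $\{-1,1\}^k$. Here $a'=-1+o_K(1)$ is chosen so that $w'$ vanishes on the all-false pattern.

**The random variable.** For a colouring $\xi$ with assignment $\sigma$, put

$$W_\xi=P_V(\xi)\prod_{a\in\mathcal H}\psi(\xi_a)\prod_{a\in\mathcal H'}w'(y_a).$$

Here $\xi_a$ lists the colours placed in clause $a$, and $y_a$ lists the truth values of its literals under $\sigma$. If $W_\xi>0$, then $\sigma$ has all the required properties, and $\xi$ is the colouring that $\sigma$ induces on $\mathcal H$.

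Call $\xi$ *balanced* if each of its three colour frequencies is within $B/\sqrt n$ of $\pi$. Call it *light* if $W_\xi\le e^{-n(v-\delta/2)}$. Let $W$ be the sum of $W_\xi$ over the balanced light colourings. We shall prove

$$\liminf\mathbb EW\ge1-\epsilon_B,\qquad\limsup\mathbb EW^2\le1,\tag{B3}$$

where $\epsilon_B\to0$ as $B\to\infty$. This gives $\Pr(W<1/2)\le8\epsilon_B+o(1)$. When $W\ge1/2$ there are at least $\frac12e^{n(v-\delta/2)}$ suitable assignments. Letting $B\to\infty$ then proves the proposition.

### 2. The central contribution

Let $\tau$ be the empirical law, or *type*, of $\xi$. After the random placement, the sequence of colours is uniform among the sequences of type $\tau$. Therefore

$$\mathbb E\prod_{a\in\mathcal H}\psi(\xi_a)=R(\tau):=\frac{\nu^{\otimes m}(\text{type}=\tau)}{\pi^{\otimes L}(\text{type}=\tau)}.$$

For two colourings with joint type $\omega$, define $R(\omega)$ in the same way from $\nu\otimes\nu$ and $\pi\otimes\pi$. Let $\rho=n^{-1}\sum_i\sigma_i\sigma'_i$. Then

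$$\mathbb EW_\xi=P_V(\xi)R(\tau),\qquad\mathbb EW_\xi W_{\xi'}=P_V(\xi)P_V(\xi')R(\omega)G(\rho)^{m'},$$

where

$$G(\rho)=1+a'^2\,4^{-k}\sum_{j\ge3}\binom kj\rho^j .$$

We use the lattice local limit theorem [18, §22] in the following form. Let $X_1,X_2,\dots$ be bounded i.i.d. vectors in $\mathbb Z^e$, and suppose that the differences of their possible values generate $\mathbb Z^e$. Then, uniformly in $x$,

$$m^{e/2}\Pr(X_1+\dots+X_m=x)-\phi_{\mathrm{Cov}X_1}\big((x-m\mathbb EX_1)/\sqrt m\big)\to0,$$

where $\phi_\Gamma$ is the centred Gaussian density with covariance $\Gamma$.

The nine colour counts of a clause drawn from $\nu\otimes\nu$ have a fixed sum, and they satisfy the hypothesis with $e=8$. Indeed, if two positions have colour $\mathsf{tt}$, a third can be changed freely among the four colours without $\mathsf r$. Each of the other five colours can occur once in a clause whose remaining positions contain no $\mathsf r$.

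Normalize $1,y,g$ in $L^2(\pi)$. Let $z\in\mathbb R^8$ consist of the numbers $\sqrt L\,\langle\omega,\varphi\otimes\varphi'\rangle$, for basis functions $\varphi,\varphi'$ not both constant. Write $z=(z_1,z_2)$, where $z_1$ holds the three coordinates $y\otimes1$, $1\otimes y$ and $y\otimes y$. Uniformly for bounded $z$,

$$R(\omega)-\frac{\phi_\Gamma(z)}{\phi_I(z)}\to0,$$

with $\Gamma$ positive definite. Since the signs in a clause are pairwise independent, the $z_1$ block of $\Gamma$ is the identity.

Now draw $(\xi,\xi')$ from $P_V\otimes P_V$. By (3), $z_1$ has bounded variance, so we may assume that it converges in law. Given $\sigma$ and $\sigma'$, the vector $\sqrt L\,z_2$ is a sum of independent bounded centred terms, one for each block and one for each further occurrence. By (B2), distinct occurrences contribute no covariance. So the conditional covariance of $z_2$ tends to the identity when $z_1$ is bounded.

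By the central limit theorem, $z$ converges in law to $(Z_1,Z_2)$, where $Z_2$ is standard Gaussian and independent of $Z_1$. For every value of $Z_1$,

$$\int\frac{\phi_\Gamma(Z_1,z_2)}{\phi_I(Z_1)\phi_I(z_2)}\,\phi_I(z_2)\,dz_2=1,$$

because the $z_1$ marginal of $\phi_\Gamma$ is standard. Also $G(\rho)^{m'}\to1$ in probability, since $\sqrt n\rho$ is tight. We have shown that

$$R(\omega)G(\rho)^{m'}\text{ converges in law, under }P_V\otimes P_V,\text{ to a variable of mean one.}\tag{B4}$$

The same argument applies to a single colouring, in dimension two. It shows that $R(\tau)\le C$ on balanced types. With Fatou's lemma it also gives

$$\liminf\sum_{\xi\text{ balanced}}\mathbb EW_\xi\ge1-\epsilon_B.\tag{B5}$$

### 3. Uniform integrability

Call a pair $(\xi,\xi')$ *regular* if both colourings are balanced and $|\rho|\le1-11\ln K/K$. We prove that $R(\omega)G(\rho)^{m'}$, restricted to regular pairs, is uniformly integrable under $P_V\otimes P_V$.

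Write $[\varphi,\varphi']=\langle\omega,\varphi\otimes\varphi'\rangle$, with $g$ no longer normalized. Put

$$x_1=[y,y],\quad x_2=\frac{[g,y]}\beta,\quad x_3=\frac{[y,g]}\beta,\quad x_4=\frac{[g,g]}\beta,\quad\Delta=\rho^2+\sum_{j=1}^4x_j^2 .$$

Only a fraction $O(1/K)$ of the occurrences lie beyond the first $d$ of their literal, so $|x_1-\rho|=O(1/K)$. For large $n$, a regular pair therefore has $x$ in the complex polydisc

$$\mathcal D=\{|x_1|\le1-10\ln K/K,\ \ |x_2|,|x_3|,|x_4|\le2\}.$$

On $\mathcal D$ we have $|1+x_1|^K\le2^KK^{-5}$.

**Step 1: tails.** Hoeffding's inequality and (3) give $\Pr(|x_1|\ge t)\le2e^{-nt^2/4}$, and the same bound holds for $\rho$. Given $\sigma,\sigma'$, each of $\beta Lx_2$, $\beta Lx_3$, $\beta Lx_4$ is a sum of independent centred terms of size $O(1)$, with total variance $O(n)$. Since $\beta L$ is of order $n$, Bernstein's inequality gives tails $2e^{-\Omega(nt^2)}$ for $t\le2$. So there is $c_0>0$, independent of $K$, with

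$$\mathbb E\big[e^{c_0n\Delta};\ \text{regular}\big]\le C.\tag{B6}$$

For regular pairs we also have

$$m'\ln G(\rho)\le2n\,2^{-k}k^2\rho^2(1+|\rho|)^k\le K^{-3}n\Delta.\tag{B7}$$

**Step 2: a change of measure.** Define the polynomial

$$\Psi(\omega)=\sum_{\zeta,\zeta'\in\{\mathsf r,\mathsf t,\mathsf f\}^K}\psi(\zeta)\psi(\zeta')\prod_{i=1}^K\omega(\zeta_i,\zeta'_i).$$

A clause with a position of colour $\mathsf{rr}$ has colour $\mathsf{ff}$ everywhere else, and weight $\psi\psi'=4^{K-1}$. Hence $\Psi$ is affine in the entry $\omega(\mathsf{rr})$, with slope $KX$, where $X=(4\omega(\mathsf{ff}))^{K-1}$.

Let $\tilde\omega$ be $\omega$ with this entry divided by $X$. Then $\Psi(\tilde\omega)=\Psi(\omega)-K\omega(\mathsf{rr})(X-1)$. Let $\tilde P$ be the probability that $m$ independent clauses, with law proportional to $\psi\psi'\tilde\omega^{\otimes K}$, have joint type $\omega$. Extracting the terms of type $\omega$ from $\Psi(\tilde\omega)^m$ gives

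$$\tilde P\,\Psi(\tilde\omega)^m=R(\omega)\,X^{-L\omega(\mathsf{rr})}\,\omega^{\otimes L}(\text{type}=\omega).$$

By Stirling's formula, the last factor is at least $L^{-4}/C$. Using $\Psi\le e^{\Psi-1}$, we obtain

$$R(\omega)\le CL^4\tilde P\;e^{mQ(\omega)}\,Y,\tag{B8}$$

where

$$Q(\omega)=\Psi(\omega)-1-K\Big(\omega(\mathsf{rr})-\frac{\beta^2}4\Big)(X-1),\qquad Y=X^{L\omega(\mathsf{rr})}e^{-L\beta^2(X-1)/4}.$$

If $\Delta$ is below a small constant depending on $K$, the tilted clause law is at least $\frac12\nu\otimes\nu$. A $\mathrm{Binomial}(m,1/2)$ number of the clauses can then be drawn from $\nu\otimes\nu$, and the local limit theorem gives $\tilde P\le CL^{-4}$. For larger $\Delta$ we use $\tilde P\le1$. In both cases

$$L^4\tilde P\le Ce^{K^{-3}n\Delta}.\tag{B9}$$

**Step 3: the polynomial $Q$.** Among measures of mass one, $Q$ and its gradient vanish at $\pi\otimes\pi$, because every marginal of $\nu$ is $\pi$.

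First let $\omega$ be the complex measure with both marginals exactly $\pi$ and with coordinates $x\in\mathcal D$. We claim that

$$|Q(\omega)|=O(K^{-3}2^{-K}).\tag{B10}$$

Let $\chi=1-g/(1-\beta)$, which equals $0$, $1/(1-\beta)$ and $1$ on $\mathsf r$, $\mathsf t$ and $\mathsf f$. Then

$$\psi(\zeta)=2^{K-1}\sum_i1_{\mathsf r}(\zeta_i)\prod_{j\ne i}1_{\mathsf f}(\zeta_j)+(w-bI_1)(y)\prod_j\chi(\zeta_j).$$

So $\psi$ is a sum of product functions of four kinds:

1. the function $\chi^{\otimes K}$;
2. the $K$ terms $2^{K-1}1_{\mathsf r}\otimes1_{\mathsf f}^{\otimes(K-1)}$;
3. $K+1$ terms with coefficient $O(1)$, each with $K-1$ factors $1_{\mathsf f}$ and one factor $1_{\mathsf f}$ or $\chi1_{y=1}$;
4. $O(K^2)$ terms with coefficient $O(K2^{-K})$, each obtained from $\chi^{\otimes K}$ by multiplying at most two factors by $y$.

Each pair of terms contributes to $\Psi$ its two coefficients times a product of $K$ brackets. On $\mathcal D$ every bracket is $O(1)$. For each factor $\varphi$ above,

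$$[1_{\mathsf r},\varphi]=O(\beta),\qquad[\chi,\varphi]=\langle\pi,\varphi\rangle+O(\beta),\qquad[1_{\mathsf f},1_{\mathsf f}]=\frac{1+x_1}4,$$

and symmetrically. More precisely, with errors $O(\beta^2)$,

$$[\chi,\chi]=1+\beta x_4,\qquad[1_{\mathsf r},\chi]=\frac\beta2-\beta x_4,\qquad\omega(\mathsf{rr})=\beta x_4 .$$

The contributions are therefore as follows.

* The pair of kinds $(1,1)$ gives $1+K\beta x_4+O(K^2\beta^2)$.
* The pairs $(1,2)$ and $(2,1)$ together give $K\beta-2K\beta x_4+O(K^2\beta^2)$.
* The pairs $(2,2)$ with $\mathsf r$ in the same position give exactly $K\omega(\mathsf{rr})X$.
* Every other pair from kinds 2 and 3 has at least $K-2$ brackets $[1_{\mathsf f},1_{\mathsf f}]$, and each coefficient $2^{K-1}$ comes with its own bracket $O(\beta)$. These $O(K^2)$ pairs give $O(K^{-3}2^{-K})$ in total.
* Pairs of kind 1 with kinds 3 or 4 differ from their values at $x=0$ by $O(K^44^{-K})$ in total.
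* Pairs of kind 4 with kinds 2, 3 or 4 give $O(K^64^{-K})$ in total.

Adding these, and using $\Psi=1$ at $x=0$, we find

$$\Psi=1+K\omega(\mathsf{rr})(X-1)+O(K^{-3}2^{-K}).$$

Also $K\beta^2|X-1|=O(K^{-4}2^{-K})$. This proves (B10).

Since $Q$ vanishes to second order at $x=0$, the Schwarz lemma on complex lines through the origin improves (B10) to $|Q|=O(K^{-3}2^{-K})\sum_j|x_j|^2$.

For an actual regular pair, the marginals differ from $\pi$ by at most $B/\sqrt n$. As the gradient of $Q$ vanishes at $\pi\otimes\pi$, this changes $mQ$ by at most $C(1+\sqrt{n\Delta})$, which is at most $C+K^{-4}n\Delta$ after increasing $C$. With $m=O(2^Kn/K)$, we conclude that

$$mQ(\omega)\le C+K^{-3}n\Delta.\tag{B11}$$

**Step 4: the factor $Y$.** Condition on assignments $\sigma,\sigma'$ that occur in a regular pair. They determine $t=4\omega(\mathsf{ff})-1$, which is within $O(B/\sqrt n)$ of $x_1$ and satisfies $|t|\le1-10\ln K/K$. Put

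$$\theta=\frac K{K-1},\qquad V=X^\theta=(1+t)^K .$$

The Schwarz lemma gives $|V-1|=O(2^KK^{-5})|t|$. In particular $|V-1|\le d$.

Consider the block of a literal that is true in both assignments, and let $J$ be its number of $\mathsf{rr}$ occurrences. Then $\mathbb E\binom Jj=(\mathbb E_\mu\binom cj)^2/\binom dj$, and $J\le c_{\max}$. Hence

$$\mathbb EV^J=1+d\beta^2(V-1)+O\big((V-1)^2/d^2\big).$$

Each further occurrence of such a literal contributes a factor $1+\beta^2(V-1)$. The fraction of occurrences true in both assignments is $(1+t)/4+O(B/\sqrt n)$. It follows that

$$\ln\mathbb E[Y^\theta\mid\sigma,\sigma']\le\frac{L\beta^2}4\Big((1+t)(V-1)-\theta(X-1)+O\Big(\frac{B|V-1|}{\sqrt n}\Big)\Big)+O\Big(\frac{n(V-1)^2}{d^2}\Big).$$

The polynomial $(1+t)(V-1)-\theta(X-1)$ has no constant or linear term in $t$. By the Schwarz lemma it is $O(2^KK^{-5})t^2$. Since $L\beta^2=O(2^{-K}n)$, the right side is at most $C+K^{-4}nx_1^2$. The Hoeffding bound on $x_1$ now gives

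$$\mathbb E[Y^\theta;\ \text{regular}]\le C.\tag{B12}$$

**Step 5: Hölder's inequality.** By (B7), (B8), (B9) and (B11), regular pairs satisfy

$$R(\omega)G(\rho)^{m'}\le C\,Y\,e^{3K^{-3}n\Delta}.$$

On regular pairs, $Y$ is bounded in the $\theta$-norm by (B12). The exponential is bounded in the $2K$-norm by (B6), since $6K^{-2}\le c_0$ for large $K$. As $1/\theta+1/(2K)<1$, the product has a bounded moment of some order greater than one. It is therefore uniformly integrable. With (B4), this gives

$$\limsup\sum_{(\xi,\xi')\text{ regular}}\mathbb EW_\xi W_{\xi'}\le1.\tag{B13}$$

### 4. The entropy and the end of the proof

We show that the colourings that are not light contribute $o(1)$ to (B5). The logarithm of $W_\xi$ has three parts. We take their means under $P_V$, under $\nu^{\otimes m}$, and under independent patterns of law $2^{-k}w'$, respectively. These means are

$$-n\ln2-\frac L2\mathrm h(\beta)+n\,\mathrm{KL}(\mu\|\mathrm{Bin}(d,\beta)),\qquad\frac L2\mathrm h(\beta)+m\langle w\ln w\rangle,\qquad m'\langle w'\ln w'\rangle,$$

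where $\langle\cdot\rangle$ is the uniform average over sign patterns.

Consider the event that one part exceeds its mean by $\delta n/16$. For the first part, which has variance at most $Cn$ by (3), this contributes $o(1)$ by Chebyshev's inequality and $R(\tau)\le C$. The same argument applies to the third part. For the second part, the event has exponentially small probability under $\nu^{\otimes m}$. Its contribution is at most this probability divided by $\pi^{\otimes L}(\text{type}=\tau)$, and the latter is at least $1/(Cn)$ on balanced types.

It remains to add the three means. Writing $\langle w\ln w\rangle=\langle w\ln w-w+1\rangle$ gives

$$\frac mn\langle w\ln w\rangle=\bar c\ln\frac{\bar c}\lambda-\bar c+\lambda+o_K(1),\qquad\frac{m'}n\langle w'\ln w'\rangle=\kappa+o_K(1).$$

Also $\mathrm{KL}(\mu\|\mathrm{Bin}(d,\beta))=\mathrm{KL}(\mu\|\mathrm{Poisson}(\bar c))+o_K(1)$. Since $\mu$ has mean $\bar c$, the three means add up to

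$$n\big(-\ln2+\mathrm{KL}(\mu\|\mathrm{Poisson}(\lambda))+\kappa+o_K(1)\big)\le-n(v-\delta/4),$$

by (B1). So $\xi$ is light unless one of the three events occurs. With (B5), this proves the first half of (B3).

For the second half, regular pairs are covered by (B13). Given $\sigma$, at most $e^{o_K(1)n}$ assignments $\sigma'$ have $|\rho|>1-11\ln K/K$. Each of them contributes at most $e^{-n(v-\delta/2)}\le e^{-n\delta/2}$ to $W$. So the remaining pairs contribute at most $e^{-n\delta/4}\,\mathbb EW=o(1)$ to $\mathbb EW^2$. This proves (B3), and with it Proposition 2. ∎
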